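# ANSWER-COUNT AND RATING-SCALE THRESHOLDS FOR INSTABILITY OF BEST-OF-$N$ RETRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retraining a model on its own best-of-$N$ outputs can fail to converge, even when reference data enter every round. We ask how complex the verifier must be for the fixed point of this process to be unstable. For $d\ge5$ answers, we prove that the fixed point is locally attracting for all score distributions, all full-support references and all positive reference weights once $N\ge 3d^2/\pi^2+6$. If $N\le 3d^2/\pi^2$, there are $d$ answers on which almost every trajectory fails to converge. Instability therefore requires exactly $\lceil\pi\sqrt{N/3}\,\rceil$ answers, for all $N$ outside a set of density zero. The guarantee extends to any number of answers whose score laws are mixtures of $d$ components. For verifiers that report discrete ratings, the least number of rating levels permitting instability lies between $(3/2-o(1))N$ and $(\pi+o(1))N$.

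## 1 INTRODUCTION

Iterative best-of-$N$ distillation samples $N$ responses, keeps the one a verifier scores highest, and trains the next model on the winners (Sessa et al., 2025). Mixing a reference distribution into each round is a standard way to anchor such loops (Ferbach et al., 2024; Zhao et al., 2025).

Anonymous (2026) showed that the anchor need not hold. Although the population update has a unique fixed point, noisy scores can move probability around it in a widening spiral. Their counterexample has three answers when $N=2$, but $\lceil2\pi\sqrt N\rceil$ answers when $N\ge3$. In the other direction, they exclude only two-answer examples with a preserved reference. This leaves open whether three answers with rock–paper–scissors preferences suffice at every pool size. We ask: *how many answers, and how fine a rating scale, does it take to destabilize best-of-$N$ retraining?*

**We prove three results:**

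- **Few score types force stability.** If all score laws are mixtures of $d\ge5$ components and $N\ge3d^2/\pi^2+6$, the fixed point is locally attracting at every positive reference weight. The laws need not be close or smooth, and selection need not preserve the reference.
- **The threshold is sharp to within six candidates.** For $N\le3d^2/\pi^2$, we construct $d$ answers on which almost no trajectory converges. At $N=128$, exactly 21 answers are needed for instability; the earlier construction uses 72.
- **Rating scales need linearly many levels.** A verifier with at most $\frac32N-O(N^{2/3})$ levels has a locally attracting fixed point, however many answers there are. With $(\pi+o(1))N$ levels, the fixed point can be unstable.

**Related work.** Zhao et al. (2025) prove contraction in total variation for reference weight $\alpha>1-1/N$. Anonymous (2026) allow much smaller weights when the score distributions are close. Both guarantees are global. Ours is local, but covers arbitrarily small weights and arbitrarily different scores (Table 1). We use the model and dissipation identity of Anonymous (2026), and our first construction modifies their triangle-wave example.

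Table 1: Stability guarantees for finite pools with reference mixing.

| Work | Condition on scores | Reference weight | Conclusion |
|---|---|---|---|
| Zhao et al. (2025) | Stationary noise | $\alpha>1-1/N$ | Global contraction |
| Anonymous (2026) | CDF diameter $\delta\le1/(4N)$; preserved reference | $\alpha\ge N^2\delta^2$ | Global recovery |
| **This paper** | At most about $\pi\sqrt{N/3}$ components, or about $3N/2$ levels | Any $\alpha>0$ | Local attraction |

Our question parallels the theorem of Dmitriev & Dynkin (1946) that eigenvalues of a $d$-state Markov generator satisfy $|\Im\lambda|\le\cot(\pi/d)|\Re\lambda|$. Polygon isoperimetry (Ohga et al., 2023) and eigenvector winding (Kolchinsky et al., 2026) give related bounds. We share the idea of viewing a mode as a planar figure. Here the figure may have arbitrarily many sides, and only the number of their directions is bounded. Work on discretized reward models (Viswanathan et al., 2026) studies discrimination and specificity, which are separate from the recursive stability considered here.

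## 2 PROBLEM SETUP AND MAIN RESULTS

### 2.1 Setting and stability

**Selection and retraining.** Each answer $y$ in a finite set has a continuous score cumulative distribution function (CDF) $F_y$. From a distribution $p$, draw $N$ independent answers, score them independently, and keep the best. With $F_p=\sum_yp_yF_y$, the winner distribution is
$$\mathcal S_N(p)_y=p_yW_y(p),\qquad W_y(p)=N\int F_p^{N-1}\,dF_y .$$
Given a reference $q$ and a weight $0<\alpha<1$, retraining iterates
$$T_\alpha(p)=\alpha q+(1-\alpha)\mathcal S_N(p).$$
Except in Corollary 5, $q$ has full support. Then $T_\alpha$ has exactly one fixed point (Anonymous, 2026, Proposition 3). This point is $q$ when the reference is *preserved*, meaning $\mathcal S_N(q)=q$.

**Stability.** From now on $p$ denotes the fixed point. Let $\rho$ be the spectral radius of $DT_\alpha(p)$ on zero-sum vectors. If $\rho<1$, all nearby trajectories converge to $p$ geometrically. We call $p$ *unstable* if $\rho>1$.

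**Verifier complexity.** The *score rank* is the least $d$ such that all $F_y$ are convex combinations of $d$ continuous CDFs. It is at most the number of answers. An *$r$-level verifier* gives random ratings in $\{1,\dots,r\}$, with ties broken uniformly. Equivalently, its score laws are mixtures of uniform laws on $r$ disjoint intervals.

Let $d_*(N)$ be the least number of answers for which some scores, reference and weight give an unstable fixed point. Define $r_*(N)$ in the same way for the number of levels.

### 2.2 The number of answers

**Theorem 1** (Stability at low score rank). *Let $d\ge5$ and $N\ge3d^2/\pi^2+6$. If the score rank is at most $d$, then for every $q$ and $\alpha$,*
$$\rho\le1-\alpha\min_y\frac{q_y}{p_y}<1. \tag{1}$$

For a preserved reference, (1) reads $\rho\le1-\alpha$, which is the rate of reference mixing with no selection at all.

**Theorem 2** (Instability with $d$ answers). *Let $d\ge3$ and $N\ge2$ satisfy*
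$$(N+1)\sin^2(\pi/d)<3. \tag{2}$$
*There is $c>0$ such that, for every sufficiently small $\delta>0$, some $d$ score laws with positive densities on $[0,1]$ have the following properties. They satisfy $\max_{j,k}\|F_j-F_k\|_\infty\le\delta$ and preserve the uniform reference. For $0<\alpha\le c\delta^2$, that reference is unstable and almost every trajectory has no limit.*

Since $\sin^{-2}x>x^{-2}+1/3$ on $(0,\pi)$, condition (2) holds whenever $N\le3d^2/\pi^2$. The two theorems therefore give the following.

**Corollary 3** (The answer-count threshold). *For $N\ge14$,*
$$\pi\sqrt{(N-6)/3}<d_*(N)\le\big\lceil\pi\sqrt{N/3}\,\big\rceil .$$
*In particular, the upper bound is exact for all but $O(\sqrt X)$ integers $N\le X$.*

Indeed, an exception requires $3d^2/\pi^2<N<3d^2/\pi^2+6$ for some integer $d$. For every $N\ge33$, the bounds leave at most two possible values.

### 2.3 Rating scales and incorrect answers

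**Theorem 4** (The rating-scale threshold). *There is an absolute constant $C$ such that* (1) *holds for every verifier with at most $\frac32N-CN^{2/3}$ levels. Conversely, some verifier with $(\pi+o(1))N$ levels has a preserved reference that is unstable for all small $\alpha$. Hence $r_*(N)=\Theta(N)$.*

**Corollary 5** (Local recovery with errors). *Let $q$ be a preserved reference that is positive on the correct answers and zero on the incorrect ones. Suppose the correct score laws satisfy the stability hypothesis of Theorem 1 or Theorem 4. For incorrect $j$, put $m_j=W_j(q)$. If $(1-\alpha)m_j<1$ for every $j$, all trajectories starting near $q$ converge to $q$. If $(1-\alpha)m_j>1$, no trajectory that initially contains $j$ converges to $q$.*

## 3 GROWING MODES AS PLANAR CURVES

Since $p\ge\alpha q>0$, every score law is dominated by a multiple of $dF_p$. Replacing each score $s$ by $F_p(s)$ therefore preserves rankings almost surely. It also preserves mixture representations and levels. So assume $F_p(u)=u$ on $[0,1]$.

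Let $(I,U)$ be the answer and score of the winner under $p$. Their joint law is $Nu^{N-1}p_y\,dF_y(u)$. Write a complex tangent vector as $(p_yv_y)_y$, where $\sum_yp_yv_y=0$, and set
$$V(u)=\sum_yp_yv_yF_y(u),\qquad Y=\frac{V(U)}U,\qquad b_y=(1-\alpha)W_y(p)=1-\alpha\frac{q_y}{p_y}.$$
The curve $V$ is Lipschitz, with $V(0)=V(1)=0$ and $V'(u)=\mathbb E[v_I\mid U=u]$. Differentiating $W_y$ shows that $DT_\alpha(p)$ acts by
$$v_y\longmapsto b_y\big(v_y+(N-1)\,\mathbb E[Y\mid I=y]\big). \tag{3}$$

We need two elementary facts. Integration by parts gives the dissipation identity
$$\Re\,\mathbb E[v_I\overline Y]=\frac N2\int_0^1u^{N-2}\,d|V|^2=-\frac{N-2}2\,\mathbb E|Y|^2. \tag{4}$$
The bound $|V(u)|\le\int_u^1|V'|$ and Fubini's theorem give
$$(N-1)\,\mathbb E|Y|\le N\int_0^1u^{N-1}|V'(u)|\,du\le\mathbb E|v_I|. \tag{5}$$

Suppose $q$ is preserved and $\mathbb E[Y\mid I]=\mu v_I$. Then $1+(N-1)\mu$ is an eigenvalue of $D\mathcal S_N(q)$, and (4) yields
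$$\frac{|1+(N-1)\mu|^2-1}{N-1}\,\mathbb E|v_I|^2=(N-1)\,\mathbb E\big|\mathbb E[Y\mid I]\big|^2-(N-2)\,\mathbb E|Y|^2. \tag{6}$$
Thus a mode grows only if the winning answer predicts $Y$ with relative squared error below $1/(N-1)$. The next proposition gives a version of this constraint for every fixed point.

For score rank at most $d$, generate each score by first drawing its mixture component $J\in\{1,\dots,d\}$. Given $J$, the answer and score are independent. This remains true for the winner, because winning reweights by a function of the score alone. Hence $\tilde v_J:=\mathbb E[v_I\mid J]=\mathbb E[v_I\mid J,U]$. When $\mathbb E|Y|^2>0$, define
$$\mathbb E_*[\,\cdot\,]=\frac{\mathbb E[\,\cdot\,|Y|^2]}{\mathbb E|Y|^2},\qquad w=-\frac{\tilde v_J}Y,\qquad\kappa=\mathbb E_*w=-\frac{\mathbb E[v_I\overline Y]}{\mathbb E|Y|^2}.$$
By (4), $\Re\kappa=(N-2)/2$.

**Proposition 6** (Growing modes rotate almost uniformly). *Let $N\ge3$, and let $v$ be an eigenvector of* (3) *with eigenvalue $|\lambda|>\max_yb_y$. Then $\mathbb E|Y|^2>0$, and*
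$$0<\Re\kappa<\frac{|\kappa|}2,\qquad\mathbb E_*|w-\kappa|^2<\frac{|\kappa|^2}{N-2}. \tag{7}$$

*Proof.* The eigenvalue equation is
$$(\lambda/b_I-1)v_I=(N-1)\,\mathbb E[Y\mid I].$$
By (5), some answer $y$ has $|\lambda/b_y-1|\le1$. Since $|\lambda/b_y|>1$, this forces $\Re\lambda>|\lambda|/2$.

Put $\xi=\lambda\,\mathbb E[|v_I|^2/b_I]/\mathbb E|v_I|^2$. Then $|\xi|>1$ and $\Re\xi>1/2$. Multiply the eigenvalue equation by $\overline{v_I}$ and take expectations. Since $\xi\ne1$, the variable $Y$ is not identically zero, and
$$\xi=1-t\bar\kappa,\qquad t=(N-1)\frac{\mathbb E|Y|^2}{\mathbb E|v_I|^2}.$$
The two inequalities for $\xi$ become $t|\kappa|^2>2\Re\kappa$ and $t\,\Re\kappa<1/2$. Together they give $|\kappa|^2>4(\Re\kappa)^2$. The first of them and Jensen's inequality give
$$\mathbb E_*|w|^2\le\frac{\mathbb E|v_I|^2}{\mathbb E|Y|^2}=\frac{N-1}t<\frac{N-1}{N-2}\,|\kappa|^2 .$$
Subtracting $|\kappa|^2$ proves (7). □

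## 4 STABILITY AND ITS LIMITS

### 4.1 A winding inequality

A curve with only $d$ available directions cannot rotate at a nearly constant complex rate. The following lemma, proved in Appendix A, makes this quantitative.

**Lemma 7** (Winding inequality). *Let $\mathcal K\subset\mathbb C$ be a union of $d\ge5$ closed rays from the origin. Let $\Theta$ be a random angle and $w$ a square-integrable complex variable with $we^{i\Theta}\in\mathcal K$. Suppose that $\kappa=\mathbb Ew$ satisfies $|\kappa|=1$ and $|\Re\kappa|\le1/2$, and that*
$$\mathbb E\big[h'(\Theta)\,\Im w+2h(\Theta)\,\Re(w-\kappa)\big]=0 \tag{8}$$
*for every real $2\pi$-periodic $C^1$ function $h$. Then*
$$\mathbb E|w-\kappa|^2>\frac1{3d^2/\pi^2+4}.$$

The leading term $\pi^2/(3d^2)$ is the classical mean squared error of rounding a uniform angle to $d$ equally spaced values. In our application $\Theta$ need not be uniform, and (8) takes the place of that assumption.

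*Proof of Theorem 1.* The bound in (1) equals $\max_yb_y$. If it fails, Proposition 6 applies to some eigenvector. Put $\Theta=\arg Y$. Then $we^{i\Theta}=-\tilde v_J/|Y|$ lies on one of $d$ rays.

The function $\Phi(z)=|z|^2h(\arg z)$ is $C^1$ on $\mathbb C$, with zero gradient at the origin. Writing $Y=V(u)/u$, we have almost everywhere on $\{V\ne0\}$
$$\frac{d}{du}\big[u^{N-2}\Phi(V)\big]=u^{N-1}|Y|^2\Big[(N-2)h+2h\,\Re\frac{V'}Y+h'\,\Im\frac{V'}Y\Big].$$
The derivative vanishes on $\{V=0\}$, and it integrates to zero because $V(0)=V(1)=0$. Since $V'/Y=-\mathbb E[w\mid U]$ and $N-2=2\Re\kappa$, this is (8) under $\mathbb E_*$. Applying Lemma 7 to $w/|\kappa|$ and comparing with (7) gives $N-2<3d^2/\pi^2+4$, a contradiction. □

*Proof of Corollary 5.* The derivative at $q$ is block triangular. The correct block has spectral radius at most $1-\alpha$ by (1). The incorrect block is diagonal with entries $(1-\alpha)m_j$. This proves the first claim. An answer that is present stays present, since $\mathcal S_N(x)_j\ge x_j^N$. Along a trajectory converging to $q$, its one-round growth factor tends to $(1-\alpha)m_j$, which therefore cannot exceed one. □

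### 4.2 Constructions and rating scales

**Outline for Theorem 2.** Appendix B makes $V(u)/u$ run rapidly around a regular $d$-gon, with one answer per side. The answer predicts the midpoint of its side. The squared prediction error, relative to the squared norm of the midpoint, is $\frac13\tan^2(\pi/d)$. By (6), the mode grows when this is below $1/(N-2)$, which is condition (2).

**Outline for Theorem 4.** With $r$ levels, $V$ is a polygon with only $r$ sides in total, and it begins and ends at the origin. To satisfy (7), it should spiral out and back slowly. Heuristically, this takes order $\sqrt N$ turns of order $\sqrt N$ sides each. Appendix C proves the resulting lower bound and realizes such a spiral as an eigenvector.

## 5 DISCUSSION

The contraction condition $\alpha>1-1/N$ becomes harder to meet as the pool grows. For any fixed finite verifier, local stability behaves in the opposite way: it is automatic for all large $N$, at every positive reference weight. Alternatively, at a given large $N$, rounding the scores to $N$ levels guarantees local stability. Neither change ensures a desirable limit, since each can move the fixed point or amplify rare errors.

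Three questions remain open. Our stability theorems are local, and we do not know whether distant cycles can coexist with the attracting fixed point under their hypotheses. We suspect that (2) is the exact boundary, but prove this only to within six candidates, for $d\ge5$. Finally, we have not closed the gap between the constants $3/2$ and $\pi$ in Theorem 4.

## REFERENCES

Anonymous. Recovery thresholds for idealized best-of-$N$ retraining. Submission to ICLR 2027, 2026.

N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10:167–184, 1946.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. In *Advances in Neural Information Processing Systems*, 2024.

A. Kolchinsky, N. Ohga, and S. Ito. Cycle affinity and winding localize eigenvalues of Markov generators, 2026. arXiv:2605.15884.

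N. Ohga, S. Ito, and A. Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. *Physical Review Letters*, 131:077101, 2023.

P. G. Sessa et al. BOND: Aligning LLMs with best-of-N distillation. In *International Conference on Learning Representations*, 2025.

V. Viswanathan, S. Wang, D. Hazarika, C. Nagpal, T. Wu, G. Neubig, and Y. Mao. Discretizing reward models, 2026. arXiv:2606.21795.

H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation, 2025. arXiv:2511.09002.

## A PROOF OF THE WINDING INEQUALITY

After complex conjugation if necessary, $\omega:=\Im\kappa\ge\sqrt3/2$. Put
$$D=\frac{3d^2}{\pi^2},\qquad L=\frac1{D+7/5},\qquad\eta=\frac75L,\qquad m=1-\frac\eta2 .$$
Then $D>7$, $L<1/8$ and $m^2\ge1-\eta=DL$. For real $t$ with $|t|\le\eta$, we have $|\kappa+t|\ge1+t\,\Re\kappa\ge m$.

For such $t$, define
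$$G(\theta,t)=\min\Big\{3L,\ \inf\Big\{\frac{\omega|z-\kappa-t|^2}{\Im z}:\ \Im z>0,\ ze^{i\theta}\in\mathcal K\Big\}\Big\},$$
with $\inf\varnothing=\infty$. On a ray of angle $\phi\in(0,\pi)$, the infimum equals
$$2\omega\,\frac{|\kappa+t|-\Re\big((\kappa+t)e^{-i\phi}\big)}{\sin\phi}.$$
This expression is continuous and tends to infinity at both ends of $(0,\pi)$, uniformly in $t$. Hence $G$ is continuous. We will find a periodic $C^1$ function $h$ with
$$|h|\le\eta,\qquad0\le\omega h'(\theta)+L\le G(\theta,h(\theta)). \tag{A.1}$$

### A.1 A fixed point for the test function

Let $\mathcal H$ consist of the real $2\pi$-periodic functions bounded by $\eta$ with Lipschitz constant at most $2L/\omega$. It is convex and compact in the uniform norm. For $h\in\mathcal H$, put $g(\theta)=G(\theta,h(\theta))$, $P=(g-L)_+$ and $M=(L-g)_+$. With integrals taken over one period, define a periodic $C^1$ function $\hat h$ by
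$$\omega\hat h'=\frac{P\int M-M\int P}{\max\{\int P,\int M\}},\qquad\max\hat h+\min\hat h=0 .$$
The quotient is read as zero if $P=M=0$. It always lies between $-M$ and $P$, so it is bounded by $2L$ and depends continuously on $h$, including at this exceptional case.

Truncating $\hat h$ to $[-\eta,\eta]$ therefore defines a continuous map from $\mathcal H$ to itself. By Schauder's theorem it has a fixed point $h$. Almost everywhere, $h'$ equals $\hat h'$ or zero. Consequently
$$h'\le0\ \text{ where }g\le L,\qquad h'\ge0\ \text{ where }g\ge L. \tag{A.2}$$

### A.2 Sublevel sets

For $0<s\le3L$, let $A_s=\{\theta:g(\theta)<s\}$. We claim that
$$|A_s|\le2\pi\sqrt{s/(3L)}. \tag{A.3}$$

The inequality $\omega|z-\kappa-h(\theta)|^2<s\,\Im z$ describes a disc with center $c(\theta)=\kappa+h(\theta)+is/(2\omega)$ and squared radius $s+s^2/(4\omega^2)$. Its tangents from the origin have length $|\kappa+h(\theta)|\ge m$. Put $x=\sqrt s/m\le\pi/d$. The half-angle $\psi$ that the disc subtends at the origin satisfies
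$$\tan^2\psi\le\frac{s+s^2/3}{m^2}\le x^2+\frac{x^4}3\le\tan^2x .$$
So for $\theta\in A_s$, the angle $\varphi(\theta)=\theta+\arg c(\theta)$ is within $x$ of one of the $d$ ray directions. Moreover,
$$\varphi'=1-\frac{\Im c}{|c|^2}\,h'\ge1-\frac{2L}{\omega^2}>0 .$$
Thus $\varphi$ is an increasing Lipschitz homeomorphism of the circle, and $\int_{A_s}\varphi'\le2dx$.

Now use (A.2). If $s\le L$, then $\varphi'\ge1$ on $A_s$. If $s>L$, then $\varphi'\le1$ off $A_s$, while $\varphi'-1$ has integral zero over the circle. In both cases $|A_s|\le\int_{A_s}\varphi'\le2d\sqrt s/m$. Since $m^2\ge DL$, this proves (A.3).

### A.3 Completing the estimate

Integrating (A.3) gives
$$\int g=\int_0^{3L}(2\pi-|A_s|)\,ds\ge2\pi L,\qquad\int M=\int_0^L|A_s|\,ds\le\frac{4\pi L}{3\sqrt3}.$$
The second bound implies
$$\max\hat h-\min\hat h\le\frac1\omega\int M\le\frac{8\pi}9L<2\eta .$$
The truncation is therefore inactive, and $h=\hat h$ is $C^1$. The first bound says that $\int P\ge\int M$. Hence $\omega h'+L=\min\{g,L\}+\gamma P$ for some $\gamma\in[0,1]$, which proves (A.1).

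With $h$ and $h'$ evaluated at $\Theta$, (A.1) gives
$$\omega|w-\kappa-h|^2\ge(\omega h'+L)\,\Im w .$$
For $\Im w>0$ this follows from the definition of $G$; otherwise the right side is nonpositive. On the other hand, (8) gives
$$\mathbb E|w-\kappa-h|^2=\mathbb E|w-\kappa|^2+\mathbb E[h'\,\Im w]+\mathbb Eh^2 .$$
Since $\mathbb E\,\Im w=\omega$, we conclude that
$$\mathbb E|w-\kappa|^2\ge L-\eta^2=\frac{D-14/25}{(D+7/5)^2}>\frac1{D+4}.$$
The last inequality is equivalent to $D>105/16$. This proves Lemma 7. □

## B AN UNSTABLE FAMILY WITH $d$ ANSWERS

This appendix proves Theorem 2. The triangle waves, envelope and centering correction follow Appendix C of Anonymous (2026). We take the phase to be linear in $\log u$, which is what produces the boundary (2).

### B.1 Score laws and preservation

For $0\le j<d$, let $g_j$ be the continuous one-periodic function with mean zero and $g_j'=d\,\mathbf 1_{[j/d,(j+1)/d)}-1$ on $[0,1)$. Then $\sum_jg_j=0$ and $|g_j|\le1/2$.

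Condition (2) is equivalent to $(N-2)\tan^2(\pi/d)<3$. We can therefore choose a smooth $\chi$, compactly supported in $(0,1)$ with $0\le\chi<1$, such that $\sigma=N\int_0^1u^{N-1}\chi^2\,du$ satisfies
$$(N-1)\sigma>(N-2)\big(1+\tfrac13\tan^2(\pi/d)\big). \tag{B.1}$$
Put $\epsilon=\delta/2$ and
$$F_j(u)=u+\epsilon\,u\chi(u)\big[g_j(\epsilon^{-1}\log u)-\zeta_j\big],$$
where $\zeta_j$ is chosen so that $\int_0^1u^{N-2}(F_j(u)-u)\,du=0$. Then $\sum_j\zeta_j=0$ and $|\zeta_j|\le1/2$. The Riemann–Lebesgue lemma for periodic functions gives $\zeta_j\to0$ as $\epsilon\to0$.

The density of $F_j$ is $1+\chi(u)g_j'(\epsilon^{-1}\log u)+O(\epsilon)$, which is positive for small $\epsilon$. The CDF diameter is at most $\delta$. For uniform $q$ we have $F_q(u)=u$, and integration by parts gives $W_j(q)=1$.

### B.2 The growing mode

For zero-sum $v$, let $\Gamma_v=d^{-1}\sum_jv_jg_j$. This is a closed polygon with mean zero and velocity $v_j$ on the $j$th cell. Let $(\mathcal Mv)_j$ be the midpoint of its $j$th side. Since $Y=\epsilon\chi(U)[\Gamma_v(\epsilon^{-1}\log U)+o(1)]$, periodic averaging gives
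$$\epsilon^{-1}\,\mathbb E[Y\mid I=j]\to\sigma\int_0^1\Gamma_vg_j'=\sigma(\mathcal Mv)_j,\qquad\epsilon^{-2}\,\mathbb E|Y|^2\to\sigma\int_0^1|\Gamma_v|^2,$$
uniformly for bounded $v$.

The operator $\mathcal M$ commutes with cyclic shifts and satisfies $(\mathcal Mv)_{j+1}-(\mathcal Mv)_j=(v_j+v_{j+1})/(2d)$. Its eigenvectors are therefore $v_j=e^{2\pi i\ell j/d}$ for $1\le\ell<d$. The corresponding eigenvalues $\mu_\ell=-\frac i{2d}\cot(\pi\ell/d)$ are distinct. For $\ell=1$,
$$\int_0^1|\Gamma_v|^2=|\mu_1|^2+\frac1{12d^2}=|\mu_1|^2\big(1+\tfrac13\tan^2(\pi/d)\big).$$
Because $\mu_1$ is simple, the exact operator $v\mapsto\mathbb E[Y\mid I=\cdot\,]$ has an eigenvector converging to this Fourier mode. For that eigenvector, the right side of (6) is
$$\epsilon^2\sigma|\mu_1|^2\Big[(N-1)\sigma-(N-2)\big(1+\tfrac13\tan^2(\pi/d)\big)\Big]+o(\epsilon^2).$$
By (B.1), $D\mathcal S_N(q)$ has an eigenvalue of modulus at least $1+2c\delta^2$, for some $c>0$ and all small $\delta$. Thus $q$ is unstable when $\alpha\le c\delta^2$ and $\delta$ is small.

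### B.3 Almost every trajectory fails to converge

We use the following standard fact, proved as Lemma C.1 of Anonymous (2026). If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus above one, then the points whose orbits stay in a sufficiently small neighborhood of it form a null set.

The map $T_\alpha$ is polynomial on the affine hull of the simplex, and $DT_\alpha(q)=(1-\alpha)(\mathrm{Id}+O(\epsilon))$ is invertible. Its critical set is therefore null, so preimages of null sets are null. It follows that the set of trajectories converging to $q$ is null. Any limit must be a fixed point, and $q$ is the only one. □

## C VERIFIERS WITH FINITELY MANY LEVELS

This appendix proves Theorem 4. By enlarging $C$, we may assume that $N$ is large.

### C.1 The lower bound

Suppose (1) fails for an $r$-level verifier. Apply Proposition 6 with the levels as components, so that $w$ is a function of $u$. Set
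$$t=-|\kappa|\log u,\qquad z=\frac{w-\kappa}{|\kappa|},\qquad\Lambda=\frac1{N-2},\qquad\varepsilon=\Lambda^{1/3}.$$
By (7), $\mathbb E_*|z|^2<\Lambda$. All implied constants in this subsection are absolute.

Under $\mathbb E_*$, the variable $t$ has a density $f$ proportional to $u^{N-2}|V(u)|^2$. This density vanishes at $0$ and $\infty$ and satisfies $\dot f=2f\,\Re z$. Integration by parts shows that every bounded real Lipschitz function $H(t)$ satisfies
$$\mathbb E_*|z|^2=\mathbb E_*\big[|z+H|^2-H^2+\dot H\big]. \tag{C.1}$$

We choose $H$ by a variant of the classical Riccati method. Put $R^2=\Lambda+H^2$ and solve
$$\dot H=\big(R^2-|z+H|^2\big)_+,\qquad H(0)=-\varepsilon,$$
with $\dot H=0$ wherever $V=0$. Stop when $H$ reaches $\varepsilon$. While $|H|\le\varepsilon$, the right side is $O(\varepsilon^2)$, is Lipschitz in $H$, and vanishes unless $|z|\le3\varepsilon$. The solution must reach $\varepsilon$, since otherwise (C.1) would give $\mathbb E_*|z|^2\ge\Lambda$.

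We now bound the progress of $H$ during one level, on which $V(u)=c_0+\tilde vu$. If $\tilde v=0$, then $|z|=1$ wherever it is defined, and there is no progress. Otherwise $1/w=-1-c_0/(\tilde vu)$ moves monotonically along a line. The condition $|z|\le3\varepsilon$ confines $1/w$ to a disc, so it holds on a single time interval, possibly empty. On that interval,
$$\dot z=-\frac{w(1+w)}{|\kappa|^2}=-\frac{\kappa(1+\kappa)}{|\kappa|^2}\big(1+O(\varepsilon)\big),$$
where we used $|1+\kappa|\ge|\kappa|$. Let $x$ be the component of $z+H$ in the direction of $-\kappa(1+\kappa)$. Then $\dot x\ge1-O(\varepsilon)$. If $R_+$ is the largest value of $R$ during the level, the increase of $H$ is at most
$$(1+O(\varepsilon))\int(R_+^2-x^2)_+\,dx=\big(\tfrac43+O(\varepsilon)\big)R_+^3 .$$
Since $R$ is $1$-Lipschitz in $H$, it follows that $R\ge(1-O(\varepsilon^2))R_+$ throughout the level. Each level therefore contributes at most $\frac43+O(\varepsilon)$ to
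$$\int_{-\varepsilon}^{\varepsilon}\frac{dH}{R^3}=\frac2{\Lambda\sqrt{1+\varepsilon}} .$$
Hence $r\ge\frac3{2\Lambda}(1-O(\varepsilon))=\frac32N-O(N^{2/3})$.

### C.2 A closed polygonal spiral

Fix integers $k\ge2$ and $M\ge1$. Let $P$ be the half-polygon through the points $e^{i\pi j/k}$, $0\le j\le k$. Put $P_m=(-1)^{m-1}(m-\frac12)P$ for $1\le m\le M$, and $P_{M+1}=(-1)^MMP$. Concatenate the following paths:

1. the translates $P_m-\frac12(-1)^{m-1}$, for $m=1,\dots,M$;
2. the path $P_{M+1}$;
3. the translates $P_m+\frac12(-1)^{m-1}$, for $m=M,\dots,1$.

The endpoints match, and the result begins and ends at zero. Parameterize it as $\Gamma:[0,1]\to\mathbb C$, giving equal time to each of its $(2M+1)k$ sides.

Label the $j$th side of $P_m$ by the letter $(m,j)$, using the same letter in both translates. Let $K_0$ be the operator on $L^2[0,1]$ that averages over each letter, and put $z=K_0\Gamma$. The two translations cancel, so $z$ is the midpoint of the corresponding side of $P_m$. Therefore
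$$\Gamma'=i\nu z,\qquad\nu=2(2M+1)k\tan\frac\pi{2k}.$$
Because $\Gamma$ is closed, $\int z=0$ and $\int z^2=\int\Gamma z=0$. Direct integration gives
$$\|\Gamma-z\|^2=\frac13\tan^2\Big(\frac\pi{2k}\Big)\|z\|^2+\frac M{2(2M+1)},$$
and $\|z\|^2\sim M^2/3$ as $k,M\to\infty$.

Fix $a>1$, and take $k=\lceil a\pi\sqrt{N/6}\,\rceil$ and $M=\lceil a\sqrt{3N/2}\,\rceil$. Then $\|\Gamma-z\|^2/\|z\|^2\sim1/(a^2N)$, and the number of sides is $(a^2\pi+o(1))N$. For each large $N$, we can thus fix $\tau>0$ with
$$(N-1)(1-\tau)\|z\|^2>(N-2)\|\Gamma\|^2. \tag{C.2}$$

### C.3 Making the spiral a simple eigenvector

Create one answer for each letter, with profile $\phi_y$ equal to $1-\tau$ times the indicator of that letter. Add three answers with profiles
$$\frac\tau3\big(1+c\,\Re(e^{2\pi ij/3}z)\big),\qquad j=0,1,2,$$
where $c>0$ is small enough to keep them positive. All the profiles sum to one. Define
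$$Bv=\sum_y\phi_yv_y,\qquad(Af)_y=\frac{\int\phi_yf}{\int\phi_y},\qquad\mathcal Jf(s)=\int_0^sf .$$
Let $\Pi$ be the orthogonal projection onto the span of $z$ and $\bar z$, and put $\gamma=c^2\|z\|^2/4$. Expanding the profiles gives
$$BAf=(1-\tau)K_0f+\tau\int f+\tau\gamma\,\Pi f .$$
Thus $v^0=A\Gamma$ satisfies $Bv^0=\sigma z$, where $\sigma=1-\tau+\tau\gamma$. It is an eigenvector of $A\mathcal JB$ with eigenvalue $\sigma/(i\nu)$.

The nonzero eigenvalues of $A\mathcal JB$, with algebraic multiplicity, are those of $BA\mathcal J$ on the range of $K_0$. There, $z$ and $\bar z$ have eigenvalues $\pm\sigma/(i\nu)$. If $f$ in this range is orthogonal to both, integration by parts gives
$$\int z\,\mathcal Jf=-\frac1{i\nu}\int\Gamma f=-\frac1{i\nu}\int zf=0,$$
and likewise with $\bar z$. The orthogonal complement is therefore invariant, and the action on it does not depend on $c$. Avoiding finitely many values of $c$ makes $\sigma/(i\nu)$ a simple eigenvalue.

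### C.4 Realizing the spiral with a preserved reference

Keep $N$ and the profiles fixed, and let $\epsilon\to0$. Put
$$e_y=\int_{1-\epsilon}^1(Nu^{N-1}-1)\,\phi_y\Big(\frac{1-u}\epsilon\Big)\,du>0,$$
and let $u_0=O(\epsilon)$ be the small positive solution of $u_0-u_0^N=\sum_ye_y$. Define the joint density $q_yF_y'(u)$ to be $\phi_y((1-u)/\epsilon)$ on $[1-\epsilon,1]$, to be $e_y/\sum_{y'}e_{y'}$ on $[0,u_0]$, and to be zero in between. One further answer has joint density one on $(u_0,1-\epsilon)$ and zero elsewhere.

This verifier has $(2M+1)k+2$ levels, and $F_q(u)=u$. The choice of $u_0$ gives $\mathcal S_N(q)_y=q_y$ for every answer with a profile. Normalization gives the same for the last answer, so $q$ is preserved. Also
$$q_y=N\epsilon\int\phi_y+O(\epsilon^2),\qquad\frac{e_y}{\sum_{y'}e_{y'}}=\int\phi_y+O(\epsilon).$$

Use the values $v_y$ of the profile answers as coordinates on the tangent space. Then $V(1-\epsilon s)=-\epsilon\,\mathcal JBv(s)$ for $0\le s\le1$. A winning profile answer has its score in $[0,u_0]$ with conditional probability $O(\epsilon^{N-1})$. Hence
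$$\mathbb E[Y\mid I=y]=-\epsilon(A\mathcal JBv)_y+O(\epsilon^2\|v\|).$$
By simplicity, the exact operator has an eigenvector $v=v^0+O(\epsilon)$. Since $\int Bv^0=0$, both $V(u_0)$ and $V(1-\epsilon)$ are $O(\epsilon^2)$. Linearity on the two lowest levels gives $V=O(\epsilon^2)$ on all of $[0,1-\epsilon]$. Therefore
$$\mathbb E|Y|^2=N\int_0^1u^{N-3}|V|^2\,du=N\epsilon^3\frac{\sigma^2}{\nu^2}\|\Gamma\|^2+O(\epsilon^4).$$
The letter answers alone give
$$\mathbb E\big|\mathbb E[Y\mid I]\big|^2\ge N\epsilon^3\frac{\sigma^2}{\nu^2}(1-\tau)\|z\|^2+O(\epsilon^4).$$
By (C.2), the right side of (6) is positive for small $\epsilon$. So $q$ is unstable for all sufficiently small $\alpha$. Since $a>1$ was arbitrary, $(\pi+o(1))N$ levels suffice. □
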